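# Sharp Limits of Projected and Quantized CMI Bounds for Generalized Linear Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how far the conditional mutual information (CMI) bounds of Sefidgaran, Nadjahi and Zaidi [1] can be improved for generalized linear problems. Using stochastic projection and quantization, they obtain the rate $O(n^{-1/2})$ for linear losses and $O(n^{-1/4})$ for Lipschitz functions of a linear prediction. They suggest that a finer analysis may close this gap. We show that it cannot be closed unless the distortion term is itself of order $n^{-1/2}$, as it is when the model is simply discarded. Below that level, their bound is vacuous on an explicit instance. We then allow the compressed model to be evaluated with an arbitrary surrogate loss, which brings in debiasing and chaining. Among all such schemes fixed before the distribution and the algorithm, the optimal rate is

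$$\Theta\Big(\frac{\log n}{\sqrt n}\Big)\ \text{ for Lipschitz links},\qquad \Theta\Big(\sqrt{\frac{\log n\,\log\log n}{n}}\Big)\ \text{ for convex Lipschitz links}.$$

The second lower bound already holds for the loss $|\langle w,z\rangle|$.

## 1 Introduction

Information-theoretic bounds control the generalization error of an algorithm by what its output reveals about the training data [2, 3]. The CMI framework [4] keeps this information finite by asking only which member of each pair in a super-sample was used for training.

In stochastic convex optimization these bounds can be vacuous for gradient descent [5], and even for every sample-optimal learner [6, 7]. Related lower bounds hold for tracing [8] and for loss-difference CMI [9]. These results concern the model itself, its losses, or Gaussian perturbations of them.

Sefidgaran, Nadjahi and Zaidi [1] bypassed the examples of [6, 7] by projecting and quantizing the model before measuring its CMI. One scheme, chosen without knowledge of the distribution or the algorithm, gives $O(n^{-1/2})$ for linear losses. For generalized linear losses they obtain $O(n^{-1/4})$, while the contraction lemma [10] gives $2/\sqrt n$. In [1, Appendix B] they raise the question of whether their method can reach the latter rate.

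The question needs one qualification. Their bound is the sum of a CMI term and a signed distortion. If the compressed model is a constant, the CMI term vanishes and the distortion *equals* the generalization error, a tautology noted in [5]. We therefore ask what can be achieved by schemes that improve on discarding the model by a large enough constant factor, or whose distortion is controlled point by point. Our contributions are as follows.

- We exhibit an instance on which the bound of [1] has either distortion $\Omega(n^{-1/2})$ or CMI term $\Omega(1)$. The compression may depend on the distribution, the algorithm and the training set.
- With a debiased loss, we obtain zero distortion and improve $n^{-1/4}$ to $\log n/\sqrt n$. A thresholded decoder gives $\sqrt{\log n\log\log n/n}$ for convex links.
- Our main results are matching lower bounds for both rates. They cover every distribution-free choice of shared randomness, encoder and surrogate loss, in any projection dimension.

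The Lipschitz upper bound adapts information-theoretic chaining [11, 12], in particular the Gaussian chains of [13], together with randomized multilevel debiasing [14]. The closest lower bound that we know is due to Hadar, Liu, Polyanskiy and Shayevitz [15]: $k$ bits locate a correlation only to accuracy of order $k^{-1/2}$. That statement concerns one scale and is compatible with a generalization rate of $n^{-1/2}$. We show that the costs of different scales must accumulate.

## 2 Notation and Background

A randomized algorithm $\mathcal A$ maps $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ to a model $W$ in the unit ball of $\mathbb R^D$. With $Z'\sim\mu$ a fresh sample,

$$\mathrm{gen}(\mu,\mathcal A)=\mathbb E\Big[\ell(Z',W)-\frac1n\sum_i\ell(Z_i,W)\Big].$$

Logarithms are natural unless a base is shown. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $n$ always exceeds a sufficiently large absolute constant.

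**Definition 1.** A problem is *generalized linear* if $\ell(z,w)=g(\langle w,\phi(z)\rangle,z)+r(w)$, where $\|\phi(z)\|\le1$ and each *link* $g(\cdot,z)$ is 1-Lipschitz. We write $\mathcal P_g^{(D)}$ for the case in which $z$ is a unit vector and $\ell(z,w)=g(\langle w,z\rangle)$.

This is the class of [1, Appendix B] with unit constants. As there, we take $r=0$ and $g(0,z)=0$, which does not change $\mathrm{gen}$.

### 2.1 The lossy CMI bound

Let $\tilde{\mathbf S}=(Z_{i,0},Z_{i,1})_{i\le n}$ consist of i.i.d. samples. Let $\mathbf J$ be independent and uniform on $\{0,1\}^n$, and set $S=(Z_{i,J_i})_i$. Let $\Theta$ be independent shared randomness, let $\hat W$ be generated from $(S,W,\Theta)$, and let $\hat\ell(z,\hat W,\Theta)$ be an integrable *surrogate loss*.

Write $\mathsf{CMI}$ for the mutual information between $\hat W$ and $\mathbf J$ at the realized value of $(\tilde{\mathbf S},\Theta)$. Define

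$$\Delta=\mathbb E\Big[\frac1n\sum_i\big(\hat\ell(Z_{i,0},\hat W,\Theta)-\hat\ell(Z_{i,1},\hat W,\Theta)\big)^2\,\Big|\,\tilde{\mathbf S},\Theta\Big],\qquad \mathsf R(\mu,\mathcal A)=\mathbb E\sqrt{\frac{2\Delta\cdot\mathsf{CMI}}n}.$$

The *distortion* $\epsilon(\mu,\mathcal A)$ is $\mathrm{gen}(\mu,\mathcal A)$ minus the generalization error computed with $\hat\ell$.

**Theorem 1** ([1, Theorem 1 and Remark 1]). $\ \mathrm{gen}(\mu,\mathcal A)\le\mathsf R(\mu,\mathcal A)+\epsilon(\mu,\mathcal A)$.

In [1], $\Theta$ is a matrix and the surrogate is the *plug-in* loss $\ell(z,\Theta\hat W)$. The proof does not use this form. Given $(\tilde{\mathbf S},\Theta)$, the Donsker–Varadhan inequality and $\cosh x\le e^{x^2/2}$ bound the expected surrogate gap by $\mathsf{CMI}/\lambda+\lambda\Delta/(2n)$ for every $\lambda>0$.

**Definition 2.** A *universal scheme* is a triple $(P_\Theta,P_{\hat W|W,\Theta},\hat\ell)$, with $\Theta$ and $\hat W$ in standard Borel spaces, such that $\sup_{z,w}\mathbb E[\,|\hat\ell(z,\hat W,\Theta)|\mid W=w]<\infty$. It may depend on the problem and on $n$, but not on $\mu$ or $\mathcal A$. Put $\bar\ell(z,w)=\mathbb E[\hat\ell(z,\hat W,\Theta)\mid W=w]$ and

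$$\mathsf R^*=\sup_{\mu,\mathcal A}\mathsf R,\qquad \epsilon^*=\sup_{\mu,\mathcal A}\epsilon,\qquad \mathsf b=\sup_{z,w}|\ell(z,w)-\bar\ell(z,w)|.$$

The Johnson–Lindenstrauss schemes of [1] are universal. We always have $\epsilon^*\le2\mathsf b$, and the $n^{-1/4}$ estimate of [1, Theorem 7] is an upper bound on $\mathsf R^*+2\mathsf b$.

## 3 New CMI-based bounds via multilevel compression

Universal schemes can be added. Given schemes with losses $\hat\ell_j$, let $\Theta$ select the $j$-th with probability $\rho_j>0$, and use the loss $\hat\ell_j/\rho_j$. Provided the integrability condition holds, the resulting scheme has

$$\bar\ell=\sum_j\bar\ell_j,\qquad \mathsf R=\sum_j\mathsf R_j.\tag{1}$$

Thus Definition 2 includes applying Theorem 1 separately to each increment of a fixed chain. The following result is proved in Appendix A.

**Theorem 2.** Every generalized linear problem, in any dimension, has a universal scheme with $\mathsf b=\epsilon^*=0$ and

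$$\mathsf R^*\lesssim\begin{cases}\log n/\sqrt n&\text{in general},\\ \sqrt{\log n\,\log\log n/n}&\text{if the links are convex},\\ 1/\sqrt n&\text{if the links have 1-Lipschitz derivatives}.\end{cases}$$

Level $j$ releases $W$ with Gaussian noise of scale $2^{-j}$ and corrects the bias of the previous level. About $\log n$ levels matter. A convex link is a mixture of kinks, and the correction for each kink can be localized so that only a few levels are active at any given prediction. Suppressing the Gaussian tails of the other levels costs the factor $\sqrt{\log\log n}$.

## 4 Limits of stochastic projection and lossy compression

### 4.1 Counter-example for plug-in losses

We first show that changing the loss is necessary in Theorem 2.

**Proposition 1.** There is an absolute $\eta>0$ with the following property. For $D\ge n+1$ there are a generalized linear problem, a distribution $\mu$ and an empirical risk minimizer $\mathcal A$ such that every compression with the plug-in loss satisfies

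$$\epsilon(\mu,\mathcal A)>\eta/\sqrt n\qquad\text{or}\qquad \mathsf R(\mu,\mathcal A)\ge\eta.$$

The compression may depend on $\mu$, $\mathcal A$ and $S$.

The proof is in Appendix B. Since $\mathrm{gen}\le2/\sqrt n$, every vanishing bound obtained from [1, Theorem 1] on this instance leaves a constant fraction of the generalization error inside the distortion.

### 4.2 Counter-example for Lipschitz links

Call a universal scheme *faithful* if $\epsilon^*\le1/(100\sqrt n)$ or $\mathsf b\le n^{-1/4}$. For comparison, discarding the model gives $\epsilon^*\le2/\sqrt n$.

On the Cantor set $\mathcal K=\{\sum_{j\ge1}d_j10^{-j}:d_j\in\{0,1,2,3\}\}$, define

$$g_0\Big(\sum_jd_j10^{-j}\Big)=\sum_j10^{-j}\,\mathbf 1\{d_j=3\}.$$

If two points first differ in digit $j$, their distance is at least $\frac23 10^{-j}$, and their values differ by at most $\frac{10}9 10^{-j}$. Hence $g_0$ extends to a $\frac53$-Lipschitz function on $\mathbb R$. Set $g_\star(t)=g_0(4t)/8$. This link is 1-Lipschitz and does not depend on $n$.

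**Theorem 3.** For $D\ge n$, every faithful universal scheme for $\mathcal P_{g_\star}^{(D)}$ has

$$\mathsf R^*\gtrsim\frac{\log n}{\sqrt n}.$$

### 4.3 Counter-example for convex links

**Theorem 4.** For $D\ge n$, every faithful universal scheme for $\mathcal P_{|\cdot|}^{(D)}$ has

$$\mathsf R^*\gtrsim\sqrt{\frac{\log n\,\log\log n}{n}}.$$

Both theorems are proved in Appendix D. A scheme that is not faithful has $\mathsf b>n^{-1/4}$, so they also give a statement with no condition on the distortion.

**Corollary 1.** For $D\ge n$, the infimum of $\mathsf R^*+2\mathsf b$ over all universal schemes is $\Theta(\log n/\sqrt n)$ for $\mathcal P_{g_\star}^{(D)}$. For $\mathcal P_{|\cdot|}^{(D)}$ it is $\Theta(\sqrt{\log n\log\log n/n})$.

The proofs compare third differences at many scales. A faithful scheme must reproduce those of the link, which have size $\delta$ at scale $\delta$. On the other hand, a message carrying $\alpha$ nats contributes mainly at scales $\delta\approx\alpha^{-1/2}$. The main difficulty is that the square root in $\mathsf R$ sits inside the expectation. A scheme could have large variance and large information on different, very rare, values of $\Theta$. We therefore prove the smoothness estimate separately for each message, with the same local weights that appear in $\mathsf R$.

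## 5 Implications and Concluding Remarks

**Unbiased sketches.** Suppose that an encoder holding $w$ uses shared randomness and sends a prefix-free message of expected length at most $k$. A decoder holding $z$ must output an unbiased estimate of $g(\langle w,z\rangle)$ with second moment at most $V$. This is a universal scheme with $\mathsf b=0$ and $\mathsf R^*\lesssim\sqrt{kV/n}$. Taking $n=D$ gives $kV\gtrsim\log D\log\log D$ for $g=|\cdot|$, and $kV\gtrsim\log^2D$ for $g=g_\star$. In particular, $|\langle w,z\rangle|$ has no unbiased sketch with dimension-free length and variance.

**Concluding remarks.** Theorems 3 and 4 are worst-case over distributions and algorithms, as is the guarantee of [1, Theorem 7]. Their hard algorithms are random codebooks, and we do not claim the same lower bounds for each particular learner. Compression tuned to $\mu$ is covered by Proposition 1, but only with the plug-in loss. A natural next step is to characterize the optimal rate for each individual link.

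# Appendices

Appendix A proves the upper bounds, and Appendix B treats plug-in losses. Appendix C contains four lemmas on universal schemes. Appendix D derives the two main lower bounds from them.

## A Proof of Theorem 2

Let $\zeta,\zeta'$ be independent standard normals. Put $\sigma_j=2^{-j}$ and $L=\lceil\log_4n\rceil$. By absorbing $\|\phi(z)\|$ into the link, we may assume that $\phi(z)$ is a unit vector. We suppress the dependence of the link on $z$.

**The scheme.** Level $j\ge0$ releases $\hat W\sim\mathcal N(W,\sigma_j^2I)$. Since $\|W\|\le1$, its CMI is always at most $\min\{4^j/2,\,n\}$.

We will choose functions $g_j$ with $\mathbb E\,g_j(t+\sigma_j\zeta)\to g(t)$ for $|t|\le1$. Level $j$ uses the loss $f_j(\langle\hat W,\phi(z)\rangle)$, where

$$f_0=g_0,\qquad f_j(y)=g_j(y)-\mathbb E\,g_{j-1}(y+\sqrt3\sigma_j\zeta').$$

(In this appendix $g_0$ denotes the first of these functions.) Because $\sigma_j^2+3\sigma_j^2=\sigma_{j-1}^2$, the means telescope, so $\bar\ell=\ell$.

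Put $v_j(z,w)=\mathbb Ef_j(\langle w,\phi(z)\rangle+\sigma_j\zeta)^2$, and let $Z$ be a uniformly chosen entry of the super-sample. At level $j$ we have $\mathbb E\Delta\le4\,\mathbb Ev_j(Z,W)$. By (1) and Jensen's inequality,

$$\mathsf R\lesssim n^{-1/2}\sum_{j\ge0}\min\{2^j,\sqrt n\}\sqrt{\mathbb Ev_j(Z,W)}.\tag{2}$$

In each case below, $v_0\lesssim1$ and $\sum_j\sqrt{v_j}$ is uniformly bounded, as Definition 2 requires.

**Lipschitz and smooth links.** Take $g_j=g$. For $j\ge1$ we have $|f_j|\le\sqrt3\sigma_j$, so (2) is $O(L/\sqrt n)$. If $g'$ is 1-Lipschitz, then $|f_j|\le\frac32\sigma_j^2$, so (2) is $O(1/\sqrt n)$.

**Convex links.** On $[-1,1]$ write $g(t)=a+bt+\int(t-s)_+\,d\nu(s)$. Here $|a|\le2$, $|b|\le1$, and $\nu$ is a positive measure on $(-1,1)$ of mass at most 2. With $A=4\sqrt{\log L}$, take

$$g_j(y)=a+by+\int(y-s)\,\mathbf 1\{y-s>A\sigma_j\}\,d\nu(s).$$

For $j\ge1$ and $t=\langle w,\phi(z)\rangle$, Cauchy–Schwarz gives $v_j\le2\sigma_j^2\int V(2^j(t-s))\,d\nu(s)$, where

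$$V(x)=\mathbb Ek(x+\zeta)^2,\qquad k(y)=y\mathbf 1\{y>A\}-\mathbb E\big[(y+\sqrt3\zeta')\mathbf 1\{y+\sqrt3\zeta'>2A\}\big].$$

Let $Y_i=x+i\zeta$ for $i=1,2$. Complementing both indicators only changes the sign of $k$. Hence, by Jensen's inequality,

$$V(x)\le2\min\Big\{\sum_{i=1,2}\mathbb E[Y_i^2;\,Y_i>iA],\ \sum_{i=1,2}\mathbb E[Y_i^2;\,Y_i\le iA]\Big\}.$$

We bound these sums by Cauchy–Schwarz and the Gaussian tail bound.

- For $x\le A/2$, the first sum is increasing in $x$, so it is $O(A^2e^{-A^2/16})=O(A^2/L)$.
- For $x\ge4A$, the second sum is $O(x^2e^{-x^2/64})=O(e^{-A^2/8})=O(A^2/L)$.
- For $A/2<x<4A$, we have $V(x)\lesssim A^2$.

At most three values of $j$ put $2^j(t-s)$ in the last range. Therefore $\sum_{j=1}^L4^jv_j\lesssim A^2$ for every $(z,w)$, and $v_j\lesssim A^24^{-j}$ for every $j$. By Cauchy–Schwarz, the levels $j\le L$ contribute $O(A\sqrt{L/n})$ to (2). The remaining levels contribute $O(A/\sqrt n)$. ∎

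## B Proof of Proposition 1

Let $z=(k,y)$, where $y$ is a fair sign independent of $k$. The index $k$ equals $0$ with probability $1/2$ and is otherwise uniform on $\{1,\dots,n\}$. Put $b_0=1/2$ and $b_k=1/(2\sqrt n)$ for $k\ge1$. The loss is $-y$ times the truncation of $w_k$ to $[-b_k,b_k]$, so every population risk is zero.

Let $Y_k$ and $Y'_k$ be the sums of the labels with index $k$ in the training and ghost samples. Then $W_k=b_k\,\mathrm{sign}(Y_k)$ defines an empirical risk minimizer in the unit ball. Write the truncation of $(\Theta\hat W)_k$ as $b_k\tau_k$, with $|\tau_k|\le1$. Then

$$\epsilon=\frac1n\sum_kb_k\,\mathbb E\big[|Y_k|-\tau_kY_k\big],$$

and every bracket is nonnegative. Suppose that $\epsilon\le\eta/\sqrt n$. Let $\mathbb E'$ and $\mathbb P'$ denote conditioning on $(\tilde{\mathbf S},\Theta)$. With probability at least $1/2$, all of the following hold.

1. $\mathbb E'[|Y_0|-\tau_0Y_0]\le20\eta\sqrt n$ and $\sum_{k\ge1}\mathbb E'[|Y_k|-\tau_kY_k]\le20\eta n$.
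2. $|\mathbb E'\sum_{k\ge1}\tau_kY_k'|\le n/100$.
3. At least $n/4$ indices $k\ge1$ occur exactly once in $\tilde{\mathbf S}$, and at least $n/10$ pairs consist of $(0,1)$ and $(0,-1)$.

Indeed, item 1 fails with probability at most $1/5$ by Markov's inequality. The sum in item 2 has second moment at most $n$, because the ghost sample is independent of $\tau$. The counts in item 3 have means at least $n/e$ and $n/8$, and they concentrate by the bounded differences inequality.

On this event, for small $\eta$,

$$\mathbb E'\sum_{k\ge1}\tau_k(Y_k-Y_k')\ge\frac n8-20\eta n-\frac n{100}\ge\frac n{10}.$$

For fixed $(\tau,\tilde{\mathbf S})$, the sum has the form $\sum_i(-1)^{J_i}c_i$ with $|c_i|\le2$. Donsker–Varadhan bounds its conditional mean by $\sqrt{8n\,\mathsf{CMI}}$. Hence $\mathsf{CMI}\ge n/800$.

By item 3, $Y_0$ is conditionally a sum of at least $n/10$ fair signs and an independent term. So $\mathbb P'(|Y_0|\ge c_0\sqrt n)\ge1/2$ for an absolute $c_0>0$. Item 1 gives

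$$\mathbb P'\big(|Y_0|\ge c_0\sqrt n,\ |\tau_0|<1/2\big)\le40\eta/c_0\le1/4.$$

Thus $\mathbb E'\tau_0^2\ge1/16$, and item 3 yields $\Delta\ge1/160$. It follows that $\mathsf R$ is at least an absolute constant. ∎

## C Lemmas for the lower bounds

Fix $D\ge n$ and a universal scheme for $\mathcal P_g^{(D)}$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$, and let $\xi,\xi_0,\xi_1,\dots$ be independent with law $\gamma$. Write $\bar x=x/\|x\|$ and $T_sH(u)=\mathbb EH(su+\sqrt{1-s^2}\,\xi)$. Norms of functions refer to $\gamma$, and norms of tensors are Hilbert–Schmidt.

We use two classical facts.

- **Hypercontractivity** [16, Chapters 9 and 11]. For $\lambda\ge2$ and $s^2\le1/(\lambda-1)$, we have $\|T_sH\|_\lambda\le\|H\|_2$. Also $\|P\|_\lambda\le(\lambda-1)^{k/2}\|P\|_2$ for polynomials $P$ of degree at most $k$.
- **Isoperimetry, with the coarea formula** [17]. Let $\mathcal I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the normal distribution function. For Lipschitz $H$, we have $\|\nabla H\|_1\ge\int\mathcal I(\gamma(H>t))\,dt$. Moreover $\mathcal I(p)=\mathcal I(1-p)$, and $\mathcal I(p)\gtrsim p\sqrt{\log(e/p)}$ for $p\le7/8$.

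A *stencil of step $\delta$* is a set $\Sigma=\{s,s+\delta,s+2\delta,s+3\delta\}\subset[-\frac12,\frac12]$ with $\delta\ge n^{-1/8}$. Its third difference is

$$\partial_\Sigma F=F(s+3\delta)-3F(s+2\delta)+3F(s+\delta)-F(s).$$

From now on, $F(s)=\mathbb E\,\bar\ell(\bar X,\bar V)$, where $X,V$ are jointly Gaussian standard vectors with cross-covariance $(s/4)I$.

### C.1 Bound on the distortion

**Lemma 1.** If the scheme is faithful and $|\partial_\Sigma\,g(\cdot/4)|\ge\delta/8$, then $|\partial_\Sigma F|\ge\delta/16$.

*Proof.* Let $X,V$ have correlation $\theta$. We have $\mathbb E|\langle X,V\rangle/D-\theta|\le\sqrt{2/D}$ and

$$\big|\langle\bar X,\bar V\rangle-\langle X,V\rangle/D\big|\le\big|1-\|X\|^2/D\big|+\big|1-\|V\|^2/D\big|.$$

Set $h(\theta)=\mathbb E(\ell-\bar\ell)(\bar X,\bar V)$. Then $F(s)=g(s/4)-h(s/4)+O(n^{-1/2})$. If $\mathsf b\le n^{-1/4}$, the claim follows from $|h|\le\mathsf b$.

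Otherwise $\epsilon^*\le1/(100\sqrt n)$. Take $\theta,\theta'\in[-\frac18,\frac18]$ with $|\theta-\theta'|\le1/(2\sqrt n)$. Put $c=\sqrt n(\theta'-\theta)/\sqrt{1-4\theta^2}$, so that $c^2<3/4$. For $u\sim\gamma$, let

$$X_i=2\theta u+\sqrt{1-4\theta^2}\,\xi_i,\qquad V=\frac u2+\frac c{\sqrt n}\sum_{i=1}^n\xi_i+\sqrt{\tfrac34-c^2}\,\xi_0.$$

Given $u$, the $\bar X_i$ are i.i.d., and the conditional law of $\bar V$ given them is a learning algorithm. Unconditionally, $V$ has correlation $\theta'$ with each training vector and $\theta$ with a fresh one. Averaging the distortion over $u$ gives $h(\theta)-h(\theta')\le\epsilon^*$.

By symmetry and subdivision, $|h(\theta)-h(\theta')|\le\epsilon^*(1+2\sqrt n|\theta-\theta'|)$ throughout $[-\frac18,\frac18]$. Hence $|\partial_\Sigma h(\cdot/4)|\le\delta/50+O(n^{-1/2})$, which proves the claim. ∎

### C.2 Bound on the CMI term

Given $v\in\mathbb R^D$, run the scheme on the direction of $v+\sqrt3\xi$, and call $m=(\Theta,\hat W)$ the *message*. Let $Q$ be the law of $m$ when $v\sim\gamma$. The laws of $v+\sqrt3\xi$ are all equivalent. So, given $v$, the message has a jointly measurable density $a_m(v)$ with respect to $Q$, and $\int a_m\,d\gamma=1$.

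Put $f_m(x)=\hat\ell(\bar x,\hat W,\Theta)$ and $\Lambda_s(a,f)=\int T_{1/2}a\cdot T_sf\,d\gamma$. Correlations multiply along a Gaussian chain, so

$$F(s)=\int\Lambda_s(a_m,f_m)\,dQ(m).\tag{3}$$

By Definition 2, this integral remains finite with $|f_m|$ in place of $f_m$.

For a function $H$ with $\gamma$-median $H^\circ$, define $H^t=\{H>t\}$ if $t\ge H^\circ$, and $H^t=\{H\le t\}$ otherwise. Then

$$\gamma(H^t)\le\tfrac12,\qquad H-H^\circ=\int\mathrm{sign}(t-H^\circ)\,\mathbf 1_{H^t}\,dt.\tag{4}$$

Set $p=T_{1/2}\mathbf 1_{a_m^t}(u)$ and $\alpha=\log(e/p)$. For a nonnegative function $Y$ of $(m,t,u)$, write

$$\mathcal M[Y]=\iiint p\,Y\ d\gamma(u)\,dt\,dQ(m),$$

where the integrand is zero when $p=0$.

Call a probability measure $\pi$ on $[-\frac12,\frac12]$ *admissible* if it has finite support, $\pi(0)\ge1/2$, and every atom has mass at least $n^{-1/2}$. Let $\mu_u$ be the law of the direction of $su+\sqrt{1-s^2}\xi$, with $s\sim\pi$. For fixed $m$, define

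$$\Delta_m=\frac1n\sum_i\big(f_m(Z_{i,0})-f_m(Z_{i,1})\big)^2,\qquad N=N(m,u)=\mathbb E_{\tilde{\mathbf S}\sim\mu_u^{\otimes2n}}\sqrt{\Delta_m}.$$

**Lemma 2.** For every admissible $\pi$, $\ \mathcal M\big[N\sqrt{\alpha\wedge n}\,\big]\lesssim\sqrt n\,\mathsf R^*$.

*Proof.* **A random algorithm.** Fix $u$, use the data distribution $\mu_u$, and let $P_u=\frac12\mathcal N(u/2,\frac34I)+\frac12\gamma$. Partition the sphere into finitely many cells. Assign an independent codeword $v\sim P_u$ to every $n$-tuple of cells. The algorithm looks up the codeword of its training set and outputs the direction of $v+\sqrt3\xi$. Every realization of the codebook gives an algorithm with $\mathsf R\le\mathsf R^*$.

Suppose that each pair of $\tilde{\mathbf S}$ occupies two different cells. Given such an $\tilde{\mathbf S}$, the $2^n$ reachable codewords $\mathbf v=(v_{\mathbf j})$ are i.i.d. with law $P_u$. Along nested partitions of vanishing mesh, this event increases to an event of probability one. By monotone convergence, $\mathsf R^*$ also bounds the average of $\sqrt{2\Delta\,\mathsf{CMI}/n}$ when $\mathbf v$ is i.i.d. and independent of $\tilde{\mathbf S}$.

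Given $\mathbf v$, the message has density $\hat a_m=2^{-n}\sum_{\mathbf j}a_m(v_{\mathbf j})$. The posterior of $\mathbf J$ has density $r(\mathbf j)=a_m(v_{\mathbf j})/\hat a_m$ relative to the uniform law. Let $K_m$ be its relative entropy. Then $\Delta$ and $\mathsf{CMI}$ are the conditional means of $\Delta_m$ and $K_m$ given $(\tilde{\mathbf S},\mathbf v,\Theta)$. Conditional Cauchy–Schwarz and independence give

$$\sqrt{n/2}\,\mathsf R^*\ge\int N(m,u)\ \mathbb E_{\mathbf v}\big[\hat a_m\sqrt{K_m}\big]\,dQ(m).\tag{5}$$

**Entropy and level sets.** Let $\hat P$ be the empirical law of $\mathbf v$. With $\mathbf J$ uniform, couple a standard normal $\zeta$ so that $r(\mathbf J)$ is a nondecreasing function of $\zeta$. Donsker–Varadhan gives $\mathbb E[r\zeta]\le\sqrt{2K_m}$. Also $\mathbb E[\zeta;\,r>t]=\mathcal I(\mathbb P(r>t))$. Integrating over $t$ and using the symmetry of $\mathcal I$, we obtain

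$$\hat a_m\sqrt{2K_m}\ge\int\mathcal I\big(\hat P(a_m^t)\big)\,dt.\tag{6}$$

Fix $A=a_m^t$ and put $\bar p=P_u(A)$, so that $p/2\le\bar p\le3/4$. Condition on one specified codeword lying in $A$. The mean of $\hat P(A)$ is then at most $\bar p+2^{-n}$. By Markov's inequality, with conditional probability at least $1/11$,

$$\hat P(A)\le1.1(\bar p+2^{-n})\le7/8.$$

This conditioning is the same as size-biasing $\hat P(A)$. Therefore

$$\mathbb E\,\mathcal I(\hat P(A))\gtrsim\bar p\sqrt{\log(e/\bar p)\wedge n}\gtrsim p\sqrt{\alpha\wedge n}.$$

The last step uses that $x\sqrt{\log(e/x)\wedge n}$ is increasing on $(0,1]$. Substitute this into (6) and (5), and average over $u\sim\gamma$. ∎

### C.3 Bound on the loss differences

Define

$$\chi(q)=\min\{q^{0.55},\,n^{1/4}q\},\qquad G_s=G_s(m,u)=\int\chi\big(T_s\mathbf 1_{f_m^t}(u)\big)\,dt.$$

The second term in $\chi$ accounts for values of $f_m$ that are too rare to appear in the super-sample.

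**Lemma 3.** For every admissible $\pi$ and every $(m,u)$, $\ \sum_s\pi(s)G_s^2\lesssim N^2$.

*Proof.* The case $N=\infty$ is trivial. If $N=0$, then $f_m$ is constant almost everywhere and each $G_s$ vanishes. So we may rescale to $N=1$.

Write $\Delta_m=\frac1n\sum_iY_i^2$ with i.i.d. differences $Y_i$, and let $\omega(y)=y^2/(1+y/\sqrt n)$. We have $\sqrt{\Delta_m}\le|Y_1|/\sqrt n+\rho$, where $\rho=(\frac1n\sum_{i\ge2}Y_i^2)^{1/2}$ is independent of $Y_1$ and has mean at most 1. Exchangeability and Jensen's inequality give

$$1=\mathbb E\big[Y_1^2/\sqrt{\Delta_m}\big]\ge\mathbb E\,\omega(|Y_1|).$$

Given the first point of a pair, the second lies on the opposite side of the median $f_m^\circ$, ties included, with probability at least $\pi(0)/2\ge1/4$. Put $Y=|f_m(su+\sqrt{1-s^2}\xi)-f_m^\circ|$ and $e_s=\mathbb E\,\omega(Y)$. Since $\omega$ is increasing, $\sum_s\pi(s)e_s\le4$. In particular, $e_s\le4\sqrt n$ on the support of $\pi$.

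For $y\le\sqrt n$ we have $\mathbb P(Y\ge y)\le2e_s/y^2$. Also $\mathbb E[Y;\,Y\ge\sqrt n]\le2e_s/\sqrt n$. Hence

$$G_s\le2\int_0^\infty\chi(\mathbb P(Y\ge y))\,dy\lesssim\int_0^\infty\min\{1,2e_s/y^2\}^{0.55}\,dy+n^{-1/4}e_s\lesssim\sqrt{e_s}.$$

Squaring and averaging over $\pi$ completes the proof. ∎

### C.4 Bound on the third differences

Let $\kappa(x)=\min\{1,x\}^{0.6}$ and $G_\Sigma=\sum_{s\in\Sigma}G_s$.

**Lemma 4.** **i)** For every stencil $\Sigma$ of step $\delta$,

$$|\partial_\Sigma F|\lesssim\mathcal M\big[G_\Sigma\,\kappa(\delta^2\alpha)\big].$$

**ii)** If the stencil is $\Sigma=\{-\delta,0,\delta,2\delta\}$ and $2\le\tau\le n$, then

$$|\partial_\Sigma F|\lesssim\mathcal M\Big[\big(\tau G_0+\tau^{-1/300}G_\Sigma\big)\kappa(\delta^2\alpha)+G_\Sigma\,\kappa\Big(\frac{\delta^2\alpha}{\log\tau}\Big)\Big].$$

*Proof.* **Reduction to sets.** For sets $A,B$ of positive measure, put

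$$p=T_{1/2}\mathbf 1_A,\qquad q=\tfrac14\sum_{s\in\Sigma}T_s\mathbf 1_B,\qquad\alpha=\log\frac ep,\qquad\beta=\log\frac eq.$$

We will prove

$$|\partial_\Sigma\Lambda(\mathbf 1_A,\mathbf 1_B)|\lesssim\int p\,\chi(q)\,\kappa(\delta^2\alpha)\,d\gamma\tag{7}$$

and, in case ii),

$$|\partial_\Sigma\Lambda(\mathbf 1_A,\mathbf 1_B)|\lesssim\int p\Big[\big(\tau\chi(\gamma(B))+\tau^{-1/300}\chi(q)\big)\kappa(\delta^2\alpha)+\chi(q)\,\kappa\Big(\frac{\delta^2\alpha}{\log\tau}\Big)\Big]d\gamma.\tag{8}$$

These inequalities imply the lemma. Indeed, $\partial_\Sigma\Lambda(a,f)$ is unchanged when a constant is subtracted from $a$ or $f$. We may therefore expand both arguments of (3) by (4), apply (7) or (8) to each pair of level sets, and use $\chi(q)\le\sum_{s\in\Sigma}\chi(T_s\mathbf 1_B)$. Null level sets contribute nothing.

**Derivatives.** We begin with a local form of the level-$k$ inequalities [16]. Let $\mathrm{He}_k$ be the $k$-th Hermite tensor. For $|s|\le1/2$, $k\le3$ and $r=T_s\mathbf 1_B$,

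$$\nabla^kr(u)=s^k(1-s^2)^{-k/2}\,\mathbb E\big[\mathbf 1_B(su+\sqrt{1-s^2}\xi)\,\mathrm{He}_k(\xi)\big].$$

Pair this with a unit tensor, and apply Hölder's inequality and hypercontractivity with $\lambda=1+\log(e/r(u))$. This gives $\|\nabla^kr\|\lesssim r\log^{k/2}(e/r)$. The same bound holds for $p$. It also holds for $q$, because each of the four functions averaged in $q$ is at most $4q$. By the chain rule,

$$\|\nabla^k\alpha\|\lesssim\alpha^{k/2},\qquad\|\nabla^k\beta\|\lesssim\beta^{k/2}\qquad(1\le k\le3).$$

**Localization.** Fix a smooth $\psi\ge0$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\psi(x-i)=1$. For integers $i,j\ge1$, let

$$H_{ij}=p\,\psi(\alpha-i)\psi(\beta-j),\qquad U_{ij}=\{|\alpha-i|\le1,\ |\beta-j|\le1\},\qquad P_{ij}=\int_{U_{ij}}p\,d\gamma.$$

Then $p=\sum_{i,j}H_{ij}$, and each point lies in at most nine of the sets $U_{ij}$. On $U_{ij}$ we have $\alpha\asymp i$ and $e^{-j}\le q\le e^{2-j}$. The function $H_{ij}$ is $e^{1-i}$ times a fixed smooth function of $(\alpha-i,\beta-j)$. So its first three derivatives are bounded, and

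$$\|H_{ij}\|_1\le P_{ij},\qquad\|\nabla^kH_{ij}\|_1\lesssim(i+j)^{k/2}P_{ij}\quad(k\le3).\tag{9}$$

Let $\varphi_{ij}(s)=\int H_{ij}\,T_s\mathbf 1_B\,d\gamma$, so that $\Lambda_s(\mathbf 1_A,\mathbf 1_B)=\sum_{i,j}\varphi_{ij}(s)$. The triangle inequality gives

$$|\partial_\Sigma\varphi_{ij}|\le12\int H_{ij}\,q\,d\gamma\lesssim e^{-j}\|H_{ij}\|_1.\tag{10}$$

For $s$-correlated standard Gaussians and smooth $H,f$, we have $\frac d{ds}\mathbb E[H(u)f(x)]=\mathbb E\langle\nabla H(u),\nabla f(x)\rangle$. Apply this identity three times and integrate by parts in $\xi$. This gives

$$\varphi_{ij}'''(s)=(1-s^2)^{-3/2}\,\mathbb E\big[\langle\nabla^3H_{ij}(u),\mathrm{He}_3(\xi)\rangle\,\mathbf 1_B(su+\sqrt{1-s^2}\xi)\big].$$

The indicator causes no difficulty, since replacing it by the smooth function $T_\rho\mathbf 1_B$ only rescales $s$. By (9),

$$|\partial_\Sigma\varphi_{ij}|\lesssim\delta^3(i+j)^{3/2}P_{ij}.\tag{11}$$

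**Proof of (7).** Interpolating (10) and (11) with weights $0.6$ and $0.4$ gives

$$|\partial_\Sigma\varphi_{ij}|\lesssim e^{-0.6j}\kappa(\delta^2(i+j))P_{ij}\lesssim e^{-0.58j}\kappa(\delta^2i)P_{ij}.$$

Since $\kappa(\delta^2i)\ge n^{-0.15}$, inequality (10) also gives the bound $n^{0.15}e^{-j}\kappa(\delta^2i)P_{ij}$. Together they yield

$$|\partial_\Sigma\varphi_{ij}|\lesssim\max\{e^{-0.03j},n^{-0.1}\}\,\chi(e^{-j})\,\kappa(\delta^2i)\,P_{ij}.\tag{12}$$

Summing over $i,j$ proves (7).

**Proof of (8).** If $\gamma(B)\ge1/\tau$, then $\chi(q)\le1\le\tau\chi(\gamma(B))$, and (7) suffices. Assume now that $\gamma(B)<1/\tau$.

For $j>\frac18\log\tau$, the maximum in (12) is at most $\tau^{-1/300}$. These terms give the middle contribution in (8).

Now let $j\le\frac18\log\tau$, so that $q\ge\tau^{-1/8}$ on $U_{ij}$. Hypercontractivity with $\lambda=1+1/(4\delta^2)$ gives $\|q\|_\lambda\le\tau^{-1/2}$. By Markov's inequality,

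$$\gamma(U_{ij})\le\tau^{-3\lambda/8}\le e^{-K},\qquad K=\frac{3\log\tau}{32\,\delta^2}.$$

Since $\delta\le1/4$, we have $e^{-K}\le1/2$. By isoperimetry, every nonnegative Lipschitz $H$ that vanishes outside $U_{ij}$ satisfies $\|H\|_1\lesssim K^{-1/2}\|\nabla H\|_1$. Apply this to $H_{ij}$ and then to $|\nabla H_{ij}|$. With (9), we obtain

$$\|H_{ij}\|_1\lesssim\min\Big\{1,\frac{i+j}K\Big\}P_{ij}\lesssim j\,\kappa\Big(\frac{\delta^2i}{\log\tau}\Big)P_{ij}.$$

Here $j\le\log n$, so $je^{-j}\lesssim\chi(e^{-j})$. Substituting into (10) and summing gives the last contribution in (8). ∎

## D Proofs of Theorems 3 and 4

For $b\in\{4,10\}$, put $L=\lfloor\frac18\log_bn\rfloor$ and $\delta_j=b^{-j}$. Splitting the geometric sum at $\delta_j^2x=1$ shows that

$$\sum_{j=1}^L\delta_j^{-1}\kappa(\delta_j^2x)\lesssim\min\{\sqrt x,\,n^{1/8}\}\qquad\text{for all }x>0.\tag{13}$$

### D.1 Proof of Theorem 3

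Take $b=10$. Let $\mathcal K_L$ be the $4^L$ points of $\mathcal K$ whose digits vanish after position $L$. Let $\pi$ be the equal mixture of the point mass at $0$ and the uniform law on $\mathcal K_L$. This measure is admissible.

For each $j\le L$, varying the $j$-th digit partitions $\mathcal K_L$ into stencils of step $\delta_j$. Each of them has $\partial_\Sigma\,g_\star(\cdot/4)=\delta_j/8$. By Lemma 3, the average of $G_\Sigma$ over this partition is $O(N)$. Therefore

$$\begin{aligned}\frac L{16}&\overset{(a)}\le\sum_{j=1}^L\delta_j^{-1}\operatorname*{avg}_\Sigma|\partial_\Sigma F|\overset{(b)}\lesssim\mathcal M\Big[N\sum_{j=1}^L\delta_j^{-1}\kappa(\delta_j^2\alpha)\Big]\\&\overset{(c)}\lesssim\mathcal M\big[N\sqrt{\alpha\wedge n}\,\big]\overset{(d)}\lesssim\sqrt n\,\mathsf R^*,\end{aligned}$$

where $(a)$ is Lemma 1, $(b)$ is Lemma 4 i), $(c)$ is (13), and $(d)$ is Lemma 2. Since $L\asymp\log n$, the theorem follows. ∎

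### D.2 Proof of Theorem 4

Take $b=4$ and $\Sigma_j=\{-\delta_j,0,\delta_j,2\delta_j\}$ for $j\le L$. The third difference of $|s/4|$ on $\Sigma_j$ is $-\delta_j/2$, so Lemma 1 applies.

Let $\pi$ give mass $1/2$ to $0$ and mass $1/(6L)$ to each of the other $3L$ points. This measure is admissible. Lemma 3 gives $G_0\lesssim N$ and $G_{\Sigma_j}\lesssim\sqrt L\,N$.

Apply Lemma 4 ii) with $\tau=L^{1/4}$. Then use (13) at $x=\alpha$ and at $x=\alpha/\log\tau$, noting that $n^{1/8}\lesssim\sqrt{n/\log\tau}$. Together with Lemmas 1 and 2, this gives

$$\begin{aligned}\frac L{16}\le\sum_{j=1}^L\delta_j^{-1}|\partial_{\Sigma_j}F|&\lesssim\Big(\tau+\tau^{-1/300}\sqrt L+\sqrt{\frac L{\log\tau}}\Big)\,\mathcal M\big[N\sqrt{\alpha\wedge n}\,\big]\\&\lesssim\sqrt{\frac L{\log L}}\ \sqrt n\,\mathsf R^*.\end{aligned}$$

Hence $\mathsf R^*\gtrsim\sqrt{L\log L/n}$. Since $L\asymp\log n$, the theorem follows. ∎
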